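# The Price of Ignoring Random Labels in In-Context Learning: A Theoretical Study for Arbitrary Pre-training Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) allows large language models (LLMs) to solve a classification task from a few labeled examples. Random labels often do little harm to ICL, yet consistently flipped labels can override the pre-training knowledge. Existing Bayesian analyses of Gaussian models make the first effect temporary: enough random labels destroy the prediction. This paper shows that the effect can be permanent, for every exchangeable pre-training distribution with binary labels, and determines its exact price.

We give one explicit way of corrupting labels during pre-training, independent of the tasks. At every example size, the resulting Bayes-optimal model is nearly optimal under random labels. The same model, given labels of any unknown reliability $r$, is within a constant factor of the best classifier for labels of known reliability $\phi(r)$, up to an arbitrarily small slack. The function $\phi$ is explicit, with $\phi(r)\sim r/2$ for weak labels and $\phi(1)\approx0.555$. No classifier can improve it at any $r$. We also bound the error when the test tasks contradict the pre-training knowledge, and show that the model avoids the mean reversion caused by exactly balanced pre-training prompts.

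## 1 Introduction

LLMs can adapt to a new task from examples placed in the prompt, with no change to their parameters (Brown et al., 2020). Such a prediction draws on two sources, the pre-training knowledge and the labels of the examples. The model is not told how far the labels can be trusted.

Empirical studies disagree on how the two sources are weighed. Min et al. (2022) find that replacing the labels by random ones barely changes the accuracy. Yoo et al. (2022) and Kossen et al. (2024) find that labels do matter, and Wei et al. (2023) observe that large models follow flipped labels. Cheng et al. (2024) report that noisy training prompts improve robustness to noisy examples.

On the theoretical side, one direction tracks simplified transformers (von Oswald et al., 2023; Zhang et al., 2023). Another treats the pre-trained model as the Bayes predictor of its pre-training distribution (Xie et al., 2021; Wakayama and Suzuki, 2025). Within the second, Lin and Lee (2024) show for linear regression that the benefit of biased labels disappears as examples accumulate. He et al. (2024), the starting point of this paper, analyze binary classification in a Gaussian mixture. They quantify the effects of contradicting knowledge, imbalance and label noise, and discover a mean reversion phenomenon. In their model, random labels drive the accuracy to chance as the example size grows. The effect of clean pre-training on contaminated contexts has also been studied for regression (arXiv:2612.12150).

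These results suggest that a model which learns from labels must eventually be misled by random ones. However, they concern particular priors, and do not tell us whether the conflict is inherent. We therefore ask: **Can one in-context learner ignore random labels at every example size and still learn from labels of any quality, and what must it give up to do so?**

We answer this question with no parametric assumption on the tasks. A label has *reliability* $r$ if it is correct with probability $(1+r)/2$. Our benchmark is the oracle classifier that knows both the task distribution and $r$.

Our main result (**Theorem 1**) shows that a single pre-trained model is nearly optimal at $r=0$ and competes, at every $r$, with the oracle at reliability $\phi(r)$. A matching converse (**Theorem 2**) shows that $\phi$ is optimal for all classifiers. The worst case is exactly the flipped-label experiment. **Theorem 3** allows an arbitrary test distribution, and shows that the loss from $r$ to $\phi(r)$ matters only at error levels below about $1/(kr^2)$, where $k$ is the example size. We then treat specific demonstration scenarios (**Propositions 1–3**) and mean reversion (**Theorem 4**).

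The main difficulty is that the model can explain a disagreement with its prior in two ways: the task is unusual, or the labels are unreliable. Under an arbitrary prior, $r$ need not be identifiable. The oracle error can also be exponentially small, so the additive errors of model selection are too large. We instead compare the two posteriors directly, exchanging one example at a time (Lemma 3).

The closest formulation we know is competitive minimax testing (Feder and Merhav, 2002), which compares error exponents for identifying a hypothesis under an unknown parameter. Here the prior is arbitrary, the error is that of one predicted label, and the factor lost does not grow with $k$. Results on unknown label noise, such as Cannings et al. (2020) and Reeve and Kabán (2019), give rates over specified classes of distributions. Our proofs borrow localization from Catoni (2007), the symmetry between the truth and a posterior sample from Nishimori (2001), and coordinatewise comparison from the theory of less noisy channels (Polyanskiy and Wu, 2017). The converse is a two-point argument in the spirit of Brown and Low (1996).

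## 2 Classification Analysis with Unknown Label Quality

We introduce the data model in Section 2.1, state the general results in Section 2.2, and apply them in Section 2.3.

### 2.1 Setups

A prompt has $k\ge1$ examples, indexed by $1,\dots,k$, and a query, indexed by $0$. Write $N=k+1$, $x=(x_0,\dots,x_k)$ and $y=(y_0,\dots,y_k)\in\{-1,+1\}^N$. Logarithms are natural.

**Assumption 1 (Generate prompts).** *The clean data $(x,y)$ follow a law $P$ in pre-training and a law $Q$ at inference. Both laws are invariant under permutations of the $N$ pairs $(x_i,y_i)$. At reliability $r\in[0,1]$, the displayed labels are $\tilde y_i=y_i\xi_i$. The $\xi_i$ are i.i.d. signs with mean $r$, independent of $(x,y)$. The model sees $x$ and $\tilde y_1,\dots,\tilde y_k$, and predicts $y_0$.*

Thus $r=1$ gives correct labels and $r=0$ gives random labels. The input space is arbitrary, and the inputs may carry information about the task. Assumption 1 covers every latent-task model with conditionally i.i.d. examples, as well as dependent designs such as exactly balanced prompts. As in He et al. (2024), the target label is clean.

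**Assumption 2 (Label noise in pre-training).** *Fix $\varepsilon\in(0,1/10]$ and let $a=\varepsilon^5$. Let $\rho_j=j\varepsilon/\sqrt N$ for $j=0,\dots,J$, where $J$ is the largest index with $\rho_J\le1-\varepsilon$. Independently of $(x,y)$, each pre-training prompt has reliability $\rho_j$ with probability $\omega_j$, where*$$\omega_0=1-\varepsilon,\qquad \omega_j\propto e^{-aN\rho_j^2/2}\quad(j\ge1),\qquad \sum_{j\ge1}\omega_j=\varepsilon .$$

This schedule does not depend on $P$. Throughout, $C_\varepsilon$ denotes a constant that is at most polynomial in $1/\varepsilon$ and depends on nothing else.

### 2.2 ICL Decision and Prediction Accuracy

**ICL decision.** Let $P_x$ be the conditional law of $y$ given $x$. We fix a version that commutes with permutations, which is obtained by averaging any version over them. Following the Bayesian view, the pre-trained model $M_\varepsilon$ is the Bayes classifier of its pre-training data:

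$$\hat y_{ICL}=\operatorname{sign}\sum_{j=0}^J\omega_j\sum_{z\in\{\pm1\}^N}z_0\,P_x(z)\prod_{i=1}^k(1+\rho_jz_i\tilde y_i).$$

Ties are broken arbitrarily.

Let $\mathrm{Err}_Q(r)$ be its error probability under $Q$ at reliability $r$. Let $\mathrm{Opt}_Q(r)$ be the smallest error of any classifier in the same experiment. We omit the subscript when $Q=P$. Since a classifier can add noise itself, $\mathrm{Opt}_Q$ is nonincreasing. The value $\mathrm{Opt}(0)$ is the best error achievable from the inputs alone, so it is at most the optimal zero-shot error.

**Effective reliability.** Let $D(u\|v)$ be the Kullback–Leibler divergence between two signs with means $u$ and $v$. Define the increasing function $\phi:[0,1]\to[0,1)$ by

$$D\big(\phi(r)\,\|-\phi(r)\big)=D(r\,\|\,0).\tag{1}$$

The left side is the evidence that one label provides against the flipped task. The right side is the evidence that one label provides against random labeling. Since $D(s\|-s)=2s\operatorname{artanh}s$, comparing power series gives $\phi(r)\ge r/2$. Moreover $\phi(r)\le r$, $\phi(r)\sim r/2$ as $r\to0$, and $\phi(1)\approx0.555$.

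**ICL accuracy.** The following is our main result.

**Theorem 1 (One model for all label qualities).** *Under Assumptions 1 and 2, for every $P$ and every $k$,*

$$\text{(a)}\quad \mathrm{Err}(0)\le\frac{\mathrm{Opt}(0)}{1-\varepsilon},$$

$$\text{(b)}\quad \mathrm{Err}(r)\le C_\varepsilon\,\mathrm{Opt}\big(\phi((1-3\varepsilon)r)\big)\quad\text{for all }r\in[0,1].$$

The proof is in Appendices A.1–A.3. Part (a) alone is elementary, and the content of the theorem is that (b) holds for the same model. There is no additive error, and no dependence on the dimension or complexity of the tasks. The proof splits the posterior according to whether it explains the labels by a reliability well below $r$, slightly below $r$, or above $r$.

**Theorem 2 (The price is exact).** *Fix $r\in(0,1]$ and $s\in(\phi(r),1)$. There are laws $P^{(k)}$, each a mixture of two tasks with i.i.d. examples, for which*

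$$\inf_f\ \max\left\{\frac{\mathrm{Err}^f(0)}{\mathrm{Opt}(0)},\ \frac{\mathrm{Err}^f(r)}{\mathrm{Opt}(s)}\right\}\longrightarrow\infty\qquad(k\to\infty).$$

*Here $f$ ranges over all classifiers, including those that know $P^{(k)}$, and $\mathrm{Err}^f$ is the error of $f$.*

The proof is in Appendix A.4. Together, the two theorems determine the price of robustness. For example, $\phi(1)$ corresponds to a flip rate of about $22.3\%$. In the worst case, this is what perfectly correct labels are worth to a learner that tolerates random ones.

We next allow the test tasks to differ from the pre-training tasks. Let $d(\cdot,\cdot)$ denote the Hamming distance.

**Theorem 3 (Arbitrary test tasks).** *Under Assumptions 1 and 2, let $(x,y)\sim Q$ and let $y^\circ$ be any labeling coupled with $(x,y)$. Let $Q_x^\circ$ be the law of $y^\circ$ given $x$, and put $K=\mathbb E\,\mathrm{KL}(Q^\circ_x\|P_x)$. Then for every $r\in(0,1]$,*

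$$\mathrm{Err}_Q(r)\le C_\varepsilon\left[\mathrm{Opt}_Q\big((1-4\varepsilon)r\big)+\frac{1+K}{kr^2}+\frac{\mathbb E\,d(y,y^\circ)}{k}\right].$$

The proof is in Appendix A.5. The basic choice is $y^\circ=y$. The last term then vanishes, and $K$ measures how strongly the test tasks contradict the pre-training knowledge. Once $kr^2$ is large compared with $1+K$, the model competes with an oracle trained on the test distribution itself, at almost the same reliability.

**Remark 1.** Under Assumption 2, prompts with nearly correct labels are exponentially rare in pre-training. One can instead take $\omega_j\propto j^{-2}$ for $j\ge1$, so that every level has probability at least $1/(C_\varepsilon k)$. Theorem 1(a) is then unchanged, and (b) holds with an extra factor $1+r\sqrt k$. See the end of Appendix A.3.

### 2.3 Different Demonstration Scenarios

For the first two scenarios we use a simple *two-task law*. The inputs are i.i.d. and $h$ is a fixed classifier. With probability $1-\delta$ all labels are $h(x_i)$, and with probability $\delta\in(0,1/2)$ all labels are $-h(x_i)$. Here $\mathrm{Opt}(0)=\delta$.

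**Random labels.** The collapse found by He et al. (2024) persists whenever the pre-training labels are bounded away from random.

**Proposition 1 (Random labels).** *Consider the two-task law with fixed $\delta$. Suppose all pre-training reliabilities lie in $[\rho_{\min},1)$ for a fixed $\rho_{\min}>0$. Then the Bayes classifier has error at least $(1-\delta)/2-o(1)$ under random labels as $k\to\infty$. In contrast, $M_\varepsilon$ has error at most $\delta/(1-\varepsilon)$ for every $k$.*

So both behaviors, collapse and permanent robustness, are compatible with Bayesian ICL. Which one occurs depends on the label noise seen in pre-training.

**Flipped labels.** Robustness delays the point at which flipped labels take over, by an amount we can identify exactly.

**Proposition 2 (Flipped labels).** *Consider the two-task law with $\delta=e^{-bk}$, where $b>0$ is fixed. Let the test task be $-h$, with fixed reliability $r>0$, and let $k\to\infty$.*

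- *If $b>D(r\|0)$, every classifier with error $O(\delta)$ under random labels outputs $-h(x_0)$ with probability tending to $0$.*
- *If $b<D((1-3\varepsilon)r\|0)$, then $M_\varepsilon$ outputs $-h(x_0)$ with probability tending to $1$.*

A robust learner therefore needs about $\log(1/\delta)/D(r\|0)$ examples to override its prior. For perfectly flipped labels this is $\log_2(1/\delta)$. An oracle that knows $r<1$ needs about $\log(1/\delta)/D(r\|-r)$ examples, which for weak labels is four times fewer.

**Contradicting knowledge and imbalanced examples.** We now specialize to the Gaussian mixture of He et al. (2024). Labels are positive with probability $\pi$, and $x_i\sim\mathcal N(\theta_\pm,\sigma_\pm^2I)$ when $y_i=\pm1$. In pre-training, $\theta_\pm\sim\mathcal N(\pm\theta_M,\sigma_M^2I)$ and $\pi$ is uniform, all independently.

**Proposition 3 (Gaussian mixture).** *At inference, let $\theta_\pm\sim\mathcal N(\theta^e_\pm,\sigma_M^2I)$ independently, and let $\pi\in[0,1]$ be arbitrary. Then Theorem 3 holds with $y^\circ=y$ and*

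$$K\le\frac{\|\theta_+^e-\theta_M\|^2+\|\theta_-^e+\theta_M\|^2}{2\sigma_M^2}+\log(k+2).$$

The propositions are proved in Appendices A.4 and A.6.

## 3 Mean Reversion in ICL with Dependent Examples

When every pre-training prompt is exactly balanced, the query label can be found by counting. He et al. (2024) show that a model pre-trained in this way predicts the label that is underrepresented in the prompt, regardless of the query. On i.i.d. prompts with fair labels, this counting rule has error $1/2$. The noise schedule of Assumption 2 gives a guarantee in the same situation.

**Assumption 3 (Dependent examples).** *Let $N$ be even. A task $\theta$ is drawn from an arbitrary prior, independently of $y$. Given $(\theta,y)$, the inputs are independent with $x_i\sim\mu_\theta^{y_i}$. Under $P$, the vector $y$ is uniform among those with $\sum_iy_i=0$. Under $Q$, its entries are i.i.d. fair signs. Assume*

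$$\kappa=\mathbb E\max\big\{\mathrm{KL}(\mu_\theta^+\|\mu_\theta^-),\ \mathrm{KL}(\mu_\theta^-\|\mu_\theta^+)\big\}<\infty .$$

**Theorem 4 (Dependent examples).** *Under Assumptions 1–3, for every $r\in(0,1]$,*

$$\mathrm{Err}_Q(r)\le C_\varepsilon\left[\mathrm{Opt}_Q\big((1-4\varepsilon)r\big)+\frac{1+\kappa}{r^2\sqrt k}\right].$$

The proof is in Appendix A.6. In short, an i.i.d. labeling can be balanced by changing about $\sqrt k$ labels, and Theorem 3 tolerates such a change. The conclusion holds even though most test labelings have probability zero under $P$.

## 4 Conclusion

We studied Bayesian ICL for binary classification when the quality of the labels is unknown. One pre-training noise schedule makes random labels nearly harmless for every exchangeable pre-training distribution and every example size. The same model learns from correct, noisy and contradicting examples. The exact price of this robustness is the change of reliability in (1).

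Our results concern the Bayes-optimal model, and we do not show that gradient training reaches it. The schedule depends on $k$, and $C_\varepsilon$ is not optimized. The exact price remains open for more than two classes and for class-dependent noise.

## A Proofs

### A.1 Notation and basic lemmas

We write $A\lesssim B$ for $A\le C_\varepsilon B$, and $\mathbb E_r$ for expectation at reliability $r$. Let $\beta=\operatorname{artanh}$. For $|\rho|\le1-\varepsilon$ we have $1-\rho^2\ge\varepsilon$, and hence $|\beta(\rho)|\le|\rho|/\varepsilon$.

For the analysis only, we give the query a noisy label $\tilde y_0=y_0\xi_0$ as well. For $z\in\{\pm1\}^N$ and $\rho<1$, put $d(z)=d(z,y)$ and

$$\ell_\rho(z)=\prod_{i=0}^k(1+\rho z_i\tilde y_i)=\exp\big(\beta(\rho)\,z\cdot\tilde y-N\log\cosh\beta(\rho)\big).$$

Then $2^{-N}\ell_\rho(z)$ is the probability of $\tilde y$ given the labels $z$.

Let $G$ be the probability distribution on pairs $(z,j)$ proportional to $\omega_jP_x(z)\ell_{\rho_j}(z)$. Write $G[\cdot]$ for its mean, and let $T(r)=\mathbb E_rG[d]$. Define the convex function

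$$\Lambda(b,\tau)=\log\sum_zP_x(z)\exp\big(b\,(z-y)\cdot\tilde y+\tau d(z)\big),\qquad\Lambda(b)=\Lambda(b,0).$$

Note that $e^{\Lambda(\beta(\rho))}=\sum_zP_x(z)\ell_\rho(z)/\ell_\rho(y)$.

We use four elementary facts.

*Weights.* The sum $\sum_{j=1}^Je^{-a\varepsilon^2j^2/2}$ lies between $1/2$ and $C_\varepsilon$. Since also $i^2-j^2\ge(i-j)^2$ for $i\ge j$,

$$e^{-aN\rho_j^2/2}\lesssim\omega_j\le e^{-aN\rho_j^2/2},\qquad\sum_{i\ge j}\omega_i\lesssim\omega_j.\tag{2}$$

*Interpolation.* For $\rho\in[\rho_j,\rho_{j+1}]$ and $\alpha\in\{0,a\}$,

$$e^{-\alpha N\rho^2/2}\ell_\rho(z)\le2\max_{i\in\{j,j+1\}}e^{-\alpha N\rho_i^2/2}\ell_{\rho_i}(z).\tag{3}$$

Indeed, as a function of $\beta(\rho)$, the logarithm of the left side has second derivative at least $-2N$. The grid spacing in $\beta$ is at most $N^{-1/2}$, so this function exceeds its chord by at most $1/4$.

*Posterior sampling.* Under a correctly specified model, the truth and a posterior sample are i.i.d. given the observations. They disagree at a given position with probability at most twice the Bayes error, because $2p(1-p)\le2\min(p,1-p)$.

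*Tilting.* Let $t$ be a finitely valued random variable in $(-1,1)$, with mean denoted by $\langle\cdot\rangle$. For a function $c(t)$, let $\langle\cdot\rangle_c$ be the mean after reweighting by $e^{c(t)}$, and put $m=\langle t\rangle_c$. For $|u|<1$,

$$\mathbb E_r\log\Big\langle e^{c(t)}\frac{1+t\xi}{1+u\xi}\Big\rangle\le\langle c\rangle_c-D(u\|m)+(r-u)\big(\beta(m)-\beta(u)\big).\tag{4}$$

The left side equals $\log\langle e^c\rangle+\mathbb E_r\log\frac{1+m\xi}{1+u\xi}$. The first term is $-\log\langle e^{-c}\rangle_c\le\langle c\rangle_c$. The second is affine in $r$, with value $-D(u\|m)$ at $r=u$ and slope $\beta(m)-\beta(u)$.

We also recall that $D$ is jointly convex, that $D(u\|v)\ge(u-v)^2/2$, and that $\partial_vD(u\|v)=(v-u)/(1-v^2)$.

**Lemma 1.** *Under any test law $Q$, $\mathrm{Err}_Q(r)\le2T(r)/(\varepsilon N)$.*

*Proof.* If the model errs, its posterior gives probability at least $1/2$ to $z_0\ne y_0$. The distribution $G$ is that posterior reweighted by $1+\rho_jz_0\tilde y_0\in[\varepsilon,2-\varepsilon]$. So $G(z_0\ne y_0)\ge\varepsilon/2$ on this event. By exchangeability, $\mathbb E_rG(z_0\neq y_0)=T(r)/N$. ∎

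Let $I_s$ be the conditional mutual information $I(y;\tilde y\mid x)$ under $Q$ at reliability $s<1$. When $Q=P$, we have $\mathbb E_s\Lambda(\beta(s))=-I_s$.

**Lemma 2.** *With $y^\circ$ and $K$ as in Theorem 3, for all $b\ge0$, $r\in[0,1]$ and $s\in[0,1)$,*

$$\mathbb E_r\Lambda(b)\ge-I_s-K-2br\big(2N\,\mathrm{Opt}_Q(s)+\mathbb E\,d(y,y^\circ)\big).$$

*In particular, if $Q=P$, then $\mathbb E_r\Lambda(b)\ge-I_s-4brN\,\mathrm{Opt}(s)$.*

*Proof.* We have $(z-y)\cdot\tilde y=-2\sum_{i:z_i\ne y_i}\xi_i$. Let $R$ be any distribution on labelings that depends only on $(x,y)$. Jensen's inequality gives

$$\mathbb E_r\Lambda(b)\ge-\mathbb E\,\mathrm{KL}(R\|P_x)-2br\,\mathbb E\,R[d].$$

To choose $R$, draw a separate copy of the labels at reliability $s$, and draw $z$ from the posterior under $Q$ given this copy and $x$. Then draw $z^\circ$ from $(x,z)$ in the way that $y^\circ$ is drawn from $(x,y)$. Let $R$ be the law of $z^\circ$ given $(x,y)$.

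Given $x$, the labeling $z^\circ$ has law $Q_x^\circ$. By data processing,

$$\mathbb E\,\mathrm{KL}(R\|P_x)=I(y;z^\circ\mid x)+K\le I_s+K.$$

Finally, posterior sampling gives $\mathbb E\,d(y,z)\le2N\,\mathrm{Opt}_Q(s)$, and $\mathbb E\,d(z,z^\circ)=\mathbb E\,d(y,y^\circ)$. The triangle inequality completes the proof. ∎

### A.2 The comparison lemma

This is the step that produces $\phi$. It replaces a mixture over unknown reliabilities by one known reliability.

**Lemma 3.** *Fix $y$. Let $0<u<r\le1$ and $0<s\le\phi(u)$. Let $w\ge0$ be a nonzero, finitely supported function on $\{\pm1\}^N\times[0,u]$, and put*

$$H(z,\rho)=(r-u)\big(N(u-\rho)+2\rho\,d(z)\big).$$

*Then*

$$\mathbb E_r\log\sum_{z,\rho}w(z,\rho)\,e^{H(z,\rho)}\frac{\ell_\rho(z)}{\ell_u(y)}\ \le\ \mathbb E_s\log\sum_{z,\rho}w(z,\rho)\frac{\ell_s(z)}{\ell_s(y)}.$$

*Proof.* Put $t_i=\rho z_iy_i$ and $c(t)=(r-u)(u-t)$, so that $H=\sum_ic(t_i)$. Take independent signs $\xi_i$ and $\xi_i'$ with means $r$ and $s$. The two sums can be written as $\sum w\prod_iA_i$ and $\sum w\prod_iB_i$, where

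$$A_i=e^{c(t_i)}\frac{1+t_i\xi_i}{1+u\xi_i},\qquad B_i=\frac{1+sz_iy_i\xi_i'}{1+s\xi_i'}.$$

We replace $A_i$ by $B_i$ one index at a time. Condition on the signs at all other indices. After normalization, $w$ times the other factors is a probability distribution on $(z,\rho)$, with mean $\langle\cdot\rangle$. It suffices to show $\mathbb E\log\langle A_i\rangle\le\mathbb E\log\langle B_i\rangle$ for every such distribution.

Let $p$ be the probability that $z_i\ne y_i$. Then

$$\mathbb E\log\langle B_i\rangle=-D\big(s\,\|\,s(1-2p)\big).$$

We have $t_i\le u$ always, and $t_i\le0$ when $z_i\ne y_i$. Since $c$ is decreasing, $m=\langle t_i\rangle_c\le\langle t_i\rangle\le u(1-p)$. Using (4) and $\beta(u)-\beta(m)\ge u-m$,

$$\mathbb E\log\langle A_i\rangle\le-D(u\|m)\le-D\big(u\,\|\,u(1-p)\big).$$

It remains to show that $F(p)=D(u\|u(1-p))-D(s\|s(1-2p))$ is nonnegative on $[0,1]$. We have $F(0)=0$, and $F(1)\ge0$ because $s\le\phi(u)$. Moreover,

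$$F'(p)=\frac{p}{u^{-2}-(1-p)^2}-\frac{p}{(2s)^{-2}-(1/2-p)^2}.$$

Both denominators are positive, and the first minus the second equals $p$ plus a constant. So $F'$ can change sign only from positive to negative. Hence $F$ attains its minimum at an endpoint. ∎

### A.3 Proof of Theorem 1

In this subsection $Q=P$. We first bound the part of the posterior whose reliability is at most the true one.

**Lemma 4.** *For $r\in[N^{-1/2},1]$ and $s=\phi((1-2\varepsilon)r)$,*

$$\mathbb E_rG\big[d\,\mathbf 1\{\rho_j\le r\}\big]\lesssim N\,\mathrm{Opt}(s).$$

*Proof.* Let $u=\rho_l$ be the largest grid point not exceeding $(1-\varepsilon)r$. The grid spacing is at most $\varepsilon r$, so $\Delta=r-u$ lies in $[\varepsilon r,2\varepsilon r]$ and $s\le\phi(u)$. Put $\tau=\Delta u/2$, so that $r^2\lesssim\tau$.

**Reliabilities $\rho_j\le u$.** Jensen's inequality gives

$$\tau G[d\,\mathbf 1\{j\le l\}]\le\log\big(1+G[(e^{\tau d}-1)\mathbf 1\{j\le l\}]\big).$$

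We bound the normalizer of $G$ from below by its term $j=l$. The right side is then at most $\log U-\Lambda(\beta(u))$, where

$$U=\sum_z\frac{P_x(z)}{\ell_u(y)}\Big(\ell_u(z)+(e^{\tau d(z)}-1)\sum_{j\le l}\frac{\omega_j}{\omega_l}\ell_{\rho_j}(z)\Big).$$

Since $d\le N$, the function $H$ of Lemma 3 satisfies $H(z,\rho)\ge\tau d(z)+\Delta N(u-\rho)/2$ for $\rho\le u$. Also $e^{\tau d}-1\le\tau de^{\tau d}$. So $U$ is at most the sum on the left side of Lemma 3, with

$$w(z,\rho_j)=P_x(z)\big(\mathbf 1\{j=l\}+\gamma_j\tau d(z)\big),\qquad\gamma_j=\frac{\omega_j}{\omega_l}e^{-\Delta N(u-\rho_j)/2}\qquad(j\le l).$$

By (2) and $a\le\varepsilon/4$,

$$\omega_j/\omega_l\lesssim e^{aNr(u-\rho_j)}\le e^{\Delta N(u-\rho_j)/4}.$$

Furthermore $\Delta N(u-\rho_j)\ge\varepsilon^2(l-j)$. Therefore

$$\Gamma:=\sum_{j\le l}\gamma_j\lesssim1.\tag{5}$$

Let $\bar d$ be the posterior mean of $d$ at the known reliability $s$. Lemma 3 and posterior sampling give

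$$\mathbb E_r\log U\le-I_s+\mathbb E_s\log(1+\Gamma\tau\bar d)\le-I_s+2\Gamma\tau N\,\mathrm{Opt}(s).$$

We subtract the bound of Lemma 2 with $b=\beta(u)$. The terms $I_s$ cancel, and

$$\mathbb E_rG[d\,\mathbf 1\{j\le l\}]\le\Big(2\Gamma+\frac{4\beta(u)r}{\tau}\Big)N\,\mathrm{Opt}(s)\lesssim N\,\mathrm{Opt}(s).$$

**Reliabilities $u<\rho_j\le r$.** Put $b_0=\beta(u)$ and $b_1=\beta(\min(r,1-\varepsilon))$. We may assume $b_0<b_1$, since otherwise this range is empty. Given $j$, the mean of $d$ under $G$ is $\partial_2\Lambda(b,0)$, where $b=\beta(\rho_j)\in(b_0,b_1]$.

Write $b=\vartheta b_0+(1-\vartheta)b_1$. By convexity,

$$\vartheta\tau\,\partial_2\Lambda(b,0)\le\Lambda(b,\vartheta\tau)-\Lambda(b)\le\vartheta\Lambda(b_0,\tau)+(1-\vartheta)\Lambda(b_1)-\Lambda(b).$$

Convexity also gives $\Lambda(b)\ge\Lambda(b_1)-\vartheta(b_1-b_0)\Lambda'(b_1)$. Dividing by $\vartheta$, and using continuity at $\vartheta=0$, we obtain

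$$\tau\sup_{b\in[b_0,b_1]}\partial_2\Lambda(b,0)\le\Lambda(b_0,\tau)-\Lambda(b_1)+(b_1-b_0)\Lambda'(b_1).\tag{6}$$

We bound the expectations of the three terms.

- Lemma 3, with $w=P_x$ placed at $\rho=u$, gives $\mathbb E_r\Lambda(b_0,\tau)\le-I_s$.
- Lemma 2 gives $-\mathbb E_r\Lambda(b_1)\le I_s+4b_1rN\,\mathrm{Opt}(s)$.
- We have $\mathbb E_r\Lambda'(b_1)\le0$. Indeed, $\Lambda'$ is an average of $(z-y)\cdot\tilde y$, which is nonpositive if $r=1$. If $r<1$, then $\Lambda'(b_1)\le\Lambda'(\beta(r))$. The latter has mean zero, because $z$ is then a sample from the true posterior.

So the supremum in (6) has expectation at most $4b_1rN\,\mathrm{Opt}(s)/\tau\lesssim N\,\mathrm{Opt}(s)$. Adding the two ranges proves the lemma. ∎

*Proof of Theorem 1.* For (a), the model minimizes $\sum_j\omega_j\mathrm{Err}^f(\rho_j)$ over all classifiers $f$. The best classifier that ignores the labels achieves $\mathrm{Opt}(0)$. Hence $(1-\varepsilon)\mathrm{Err}(0)\le\mathrm{Opt}(0)$.

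For (b), put $s=\phi((1-3\varepsilon)r)$. By Lemma 1, it suffices to show $T(r)\lesssim N\,\mathrm{Opt}(s)$.

We begin with grid points. Let $T_{ij}$ be the contribution to $T(\rho_i)$ of the posterior index $j$. Under the pre-training law, the true pair (labeling, index) and a sample from $G$ are exchangeable. Hence $\omega_iT_{ij}=\omega_jT_{ji}$. For $\rho_j\ge N^{-1/2}$, it follows that

$$T(\rho_j)=\sum_{i\le j}T_{ji}+\sum_{i>j}\frac{\omega_i}{\omega_j}T_{ij}\lesssim N\,\mathrm{Opt}\big(\phi((1-2\varepsilon)\rho_j)\big).\tag{7}$$

Here we applied Lemma 4 at each $\rho_i\ge\rho_j$, and then used the monotonicity of $\mathrm{Opt}$ and (2).

If $r>\rho_J$, then $r\ge0.8\ge N^{-1/2}$ and Lemma 4 bounds all of $T(r)$. Otherwise $r\in[\rho_j,\rho_{j+1}]$ for some $j$. Applying (3) to the law of $\tilde y$ gives

$$T(r)\le2T(\rho_j)+2T(\rho_{j+1}).$$

If $r\ge2N^{-1/2}$, then $\rho_j\ge(1-\varepsilon/2)r\ge N^{-1/2}$, and (7) finishes the proof.

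Finally, suppose $r<2N^{-1/2}$. Then $1\lesssim\omega_j$ and $1\lesssim\omega_{j+1}$ by (2). Posterior sampling gives $\sum_i\omega_iT(\rho_i)\le2N\,\mathrm{Opt}(0)$, so $T(r)\lesssim N\,\mathrm{Opt}(0)$.

It remains to compare $\mathrm{Opt}(0)$ with $\mathrm{Opt}(s)$. Given $x$, the oracle at reliability $s$ outputs some fixed label on at least half of the vectors in $\{\pm1\}^k$. Under the uniform law, $\prod_{i=1}^k(1+sy_i\tilde y_i)^{-1}$ has mean $(1-s^2)^{-k}$. By Cauchy–Schwarz, the oracle therefore outputs that label with probability at least $(1-s^2)^k/4$, whatever $y$ is. Since $s^2\le\min(4/N,1/2)$,

$$\mathrm{Opt}(s)\ge\tfrac14(1-s^2)^k\,\mathrm{Opt}(0)\ge\tfrac14e^{-8}\,\mathrm{Opt}(0).\qquad∎$$

*Proof of Remark 1.* For the polynomial weights and $j\le l$, we have $\omega_j/\omega_l\lesssim(l-j+1)^2$, so (5) still holds. The lower bounds on the weights for $r<2N^{-1/2}$ also hold. The only change is in (7), where now $\sum_{i\ge j}\omega_i/\omega_j\lesssim1+\rho_j\sqrt k$. ∎

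### A.4 Proofs of Theorem 2 and Propositions 1 and 2

*Proof of Proposition 1.* Let $S=\sum_{i=1}^kh(x_i)\tilde y_i$. At reliability $\rho$, the likelihood ratio of $-h$ to $h$ is $e^{-2\beta(\rho)S}$. So the Bayes classifier outputs $-h(x_0)$ whenever $S<-\log(1/\delta)/(2\beta(\rho_{\min}))$. Under random labels, this event is independent of the task and its probability tends to $1/2$. The claim for $M_\varepsilon$ is Theorem 1(a). ∎

*Proof of Proposition 2.* Suppose $D(r\|0)<b'<b$. Let $A$ be the event that the classifier outputs $-h(x_0)$. Under random labels, $A$ has probability $O(e^{-bk})$.

Let $L$ be the likelihood ratio of the task $-h$ at reliability $r$ against random labels. Under that task, $k^{-1}\log L\to D(r\|0)$ in probability. Hence, under that task,

$$\Pr(A)\le e^{b'k}\,O(e^{-bk})+\Pr(L>e^{b'k})\to0.$$

For the second claim, take any $s<1$ with $D(s\|-s)>b$. Let $L'$ be the likelihood ratio of $h$ to $-h$ at reliability $s$. Under $-h$, we have $k^{-1}\log L'\to-D(s\|-s)$ in probability. Therefore

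$$\mathrm{Opt}(s)\le\delta\,\mathbb E\big[\min(1,e^{bk}L')\mid-h\big]=o(\delta).\tag{8}$$

By (1), this applies to $s=\phi((1-3\varepsilon)r)$. The error of $M_\varepsilon$ on the task $-h$ is at most $\mathrm{Err}(r)/\delta$, which tends to zero by Theorem 1(b). ∎

*Proof of Theorem 2.* Since $s>\phi(r)$, we can choose $b$ with $D(r\|0)<b<D(s\|-s)$. Take the two-task law with $\delta=e^{-bk}$.

Suppose some classifiers keep both ratios bounded along a subsequence. Then $\mathrm{Err}^f(0)=O(\delta)$, so the first part of Proposition 2 gives $\mathrm{Err}^f(r)\ge(1-o(1))\delta$. But $\mathrm{Opt}(s)=o(\delta)$ by (8), a contradiction. ∎

### A.5 Proof of Theorem 3

Let $u$ be the largest number in $[0,\rho_J]$ with $u+au(1-u^2)\le r$. Then $(1-2\varepsilon)r\le u\le r$. Put $\vartheta=1-2\varepsilon$ and $s=\vartheta u\ge(1-4\varepsilon)r$, and define

$$c(t)=au(u-t)-\frac a4(u-t)^2=\frac a2(u^2-t^2)+\frac a4(u-t)^2.$$

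**One coordinate.** Let $t$ take finitely many values in $[-\rho_J,\rho_J]$, and let $\mu=\langle t\rangle$. We claim that

$$L:=\mathbb E_r\log\Big\langle e^{c(t)}\frac{1+t\xi}{1+u\xi}\Big\rangle\le-D(s\,\|\,\vartheta\mu).\tag{9}$$

Let $m=\langle t\rangle_c$ and $v=\langle(u-t)^2\rangle_c$. In (4) we may replace $r-u$ by $au(1-u^2)$. Indeed, either the two are equal, or $u=\rho_J\ge m$ and the replacement increases the right side.

Taylor's theorem gives

$$\beta(m)-\beta(u)\le\frac{m-u}{1-u^2}+\frac{(m-u)^2}{\varepsilon^2}.$$

The linear terms in (4) now cancel. Since $(m-u)^2\le2D(u\|m)$,

$$L\le-\frac{av}{4}-(1-2\varepsilon^3)D(u\|m).\tag{10}$$

Next, $|c|\le3a$ and $\mu-m=\langle(t-m)(e^{-c}-1)\rangle_c/\langle e^{-c}\rangle_c$. Thus $|\mu-m|\le4a\sqrt v$. From the formula for $\partial_vD$,

$$\begin{aligned}D(u\|\mu)-D(u\|m)&\le\frac{|\mu-m|\,(|u-m|+|\mu-m|)}{\varepsilon}\\&\le\frac\varepsilon2(u-m)^2+\frac{(\mu-m)^2}{\varepsilon^3}\ \le\ \varepsilon D(u\|m)+\frac{av}{4}.\end{aligned}$$

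The last step uses $16a/\varepsilon^3=16\varepsilon^2\le1/4$. Combined with (10), this gives $L\le-\vartheta D(u\|\mu)$. Joint convexity gives $D(\vartheta u\|\vartheta\mu)\le\vartheta D(u\|\mu)$, which proves (9).

**All coordinates.** Put $t_i=\rho_jz_iy_i$. The sum $\sum_i(u-t_i)^2$ is at least $N(u-\rho_j)^2$, and also at least $u^2d(z)$. Let

$$\lambda=\frac{au^2}{8},\qquad w_j=e^{-aN(u-\rho_j)^2/8}.$$

Then $\sum_jw_j\lesssim1$. By (2) and the second form of $c$,

$$\omega_je^{aNu^2/2}e^{\lambda d(z)}\le w_j\exp\Big(\sum_ic(t_i)\Big).\tag{11}$$

Define

$$Z_\tau=\sum_{j,z}\omega_je^{aNu^2/2}P_x(z)e^{\tau d(z)}\frac{\ell_{\rho_j}(z)}{\ell_u(y)}.$$

By Jensen's inequality, $\lambda G[d]\le\log Z_\lambda-\log Z_0$.

To bound $Z_\lambda$, we apply (11) and replace one coordinate at a time, as in Lemma 3. We now take $B_i=(1+\vartheta t_i\xi_i')/(1+s\xi_i')$, for which $\mathbb E\log\langle B_i\rangle=-D(s\|\vartheta\mu)$. Inequality (9) justifies each replacement. This gives

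$$\mathbb E_r\log Z_\lambda\le\mathbb E_s\log\sum_{j,z}w_jP_x(z)\frac{\ell_{\vartheta\rho_j}(z)}{\ell_s(y)}\le\log\sum_jw_j-I_s.$$

For the last step, note that $\sum_{j,z}w_jP_x(z)\ell_{\vartheta\rho_j}(z)$, divided by $2^N\sum_jw_j$, is a probability distribution for $\tilde y$ given $x$. Its expected logarithm is at most that of the true conditional distribution.

To bound $Z_0$, we use (2) and (3) with $\alpha=a$, which give $e^{\Lambda(\beta(u))}\lesssim Z_0$. Lemma 2 now yields

$$\lambda T(r)\le\log C_\varepsilon+K+2\beta(u)r\big(2N\,\mathrm{Opt}_Q(s)+\mathbb E\,d(y,y^\circ)\big).$$

Since $r^2\lesssim\lambda$ and $\beta(u)\lesssim r$, the theorem follows from Lemma 1. ∎

### A.6 Proofs of Proposition 3 and Theorem 4

By the chain rule, $K$ is at most the divergence between the joint law of $(x,y^\circ)$ and $P$.

*Proof of Proposition 3.* Under both laws, $(\theta_+,\theta_-)$ and $y$ are independent, and $x$ has the same conditional law given them. So the joint divergence is at most the sum of the divergences of these two parts. The Gaussian priors give the first term.

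A labeling with $n$ positive entries has probability $1/\big((N+1)\binom Nn\big)$ under $P$. Under $Q$, it has probability $\pi^n(1-\pi)^{N-n}\le1/\binom Nn$. So the labels contribute at most $\log(N+1)$. ∎

*Proof of Theorem 4.* Given $y$, choose a uniformly random subset $S$ of its majority class with $|S|=|\sum_iy_i|/2$. Flip the labels on $S$ to obtain $y^\circ$. Then $\mathbb E\,d(y,y^\circ)=\mathbb E|S|\le\sqrt N/2$.

By symmetry, $y^\circ$ is uniform among balanced vectors, and $(y^\circ,S)$ is independent of $\theta$. Given $(\theta,y^\circ,S)$, the inputs are independent. Their laws agree with those that $P$ prescribes for $(\theta,y^\circ)$, except at the positions in $S$. Convexity and data processing give $K\le\kappa\,\mathbb E|S|\le\kappa\sqrt N/2$. Substituting both bounds into Theorem 3 completes the proof. ∎
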